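# Dealing with Transaction Costs under Delay in Portfolio Optimization: The Price of Not Seeing the Drift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order is written before the price at which it will be filled is known. In online portfolio optimization this lag looks harmless. The regret against the best constant rebalanced portfolio is logarithmic in the horizon $T$ under proportional transaction costs, and it is also logarithmic under delay.

We show that the two frictions together change the rate. If the transaction rate is $\gamma$ and target weights must be fixed at least one round early, every deterministic algorithm has linear regret, and the optimal loss per round is $\gamma^2/2+O(\gamma^4)$. For randomized algorithms with delay $d$ and $M$ assets, the minimax regret is $\Omega(\gamma\sqrt{dT\log M})$ and $O(\gamma\sqrt{dT}\log^{3/2}M+dM\log T)$. The leading term is therefore almost dimension-free, although the problem is nonconvex. No polynomial-time algorithm has regret $\mathrm{poly}(M)\,T^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

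**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** Online Portfolio Optimization, Transaction Costs, Delay

## 1 INTRODUCTION

A saver who reallocates a retirement account submits a list of percentages, which is executed at prices computed later. In the meantime the holdings drift, and the trades depend on a drift that the saver has not seen. The same happens when a daily strategy computes its weights from one close and executes them at the next.

In Online Portfolio Optimization (OPO), an investor is compared with the best Constant Rebalanced Portfolio (CRP) in hindsight. With $M$ assets and $T$ rounds, the Universal Portfolio has regret $O(M\log T)$ [5]. Its variant U$_C$P keeps this guarantee when the investor and the CRP both pay proportional fees [2]. Without fees, a delay of $d$ rounds multiplies the bound by at most $d+1$ [20].

Vittori et al. [19] obtain a fast method, Online Gradient Descent with Momentum (OGDM), by removing the drift from the cost model: they charge only for changes in the target weights. In contrast, U$_C$P lets its targets move with the latest prices. This raises a question that, to our knowledge, has not been studied: *under the exact fees, how much is lost by an investor whose targets cannot react to the drift?*

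We answer it with:

(i) a randomized algorithm with regret $O(\gamma\sqrt{dT}\log^{3/2}M+dM\log T)$;

(ii) a lower bound that matches the leading term up to a factor $\log M$;

(iii) the optimal linear regret of deterministic algorithms, which also shows that OGDM has linear regret under the exact fees;

(iv) a proof that regret $\mathrm{poly}(M)\,T^{1-\varepsilon}$ is NP-hard to attain.

The algorithm in (i) is obtained through the minimax theorem. It establishes the optimal rate and is not meant for practical use.

## 2 RELATED WORKS

The closest works are those of Blum and Kalai [2] and Vittori et al. [19]. Neither considers delay. Without fees, logarithmic regret is attainable in polynomial time [8, 9].

Delay is well studied for convex losses [14, 17, 20], where it can be reduced to a cost on movement [13, 17]. These results do not cover our problem, since the net log-return of a CRP is not concave in its weights. The interleaving method of [20] alternates between unrelated portfolios and can pay linear fees. The best guarantee we can extract from known tools is $O(\sqrt{dMT\log T})$, by running a low-switching expert algorithm [7] with delayed weights on a grid of CRPs. Our leading term is smaller by a factor of about $\sqrt M/\gamma$.

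We borrow several techniques. Lemma 1 is a one-period form of shadow-price duality [10]. The passage to a known market distribution and the information-theoretic analysis follow [3, 16], and chaining of mutual information appears in [1]. We also use Maurey's sampling method [12] and a conditioning argument from correlation rounding [15]. Our lower bounds adapt the classical adversaries for expert advice [4]. The new element in the upper bound is a split of the posterior into a part that is sampled and rarely changed, and a small remainder that is averaged.

## 3 PROBLEM FORMULATION

In round $t$ the investor holds a portfolio $x_t$ in the simplex $\Delta_{M-1}$, and the market produces price relatives $r_t$. The sequence $r_{1:T}$ is arbitrary but fixed in advance, and $T$ is known. An algorithm has *delay* $d\ge0$ if $x_t$ depends only on $r_1,\dots,r_{t-d-1}$ and on internal randomness. The usual setting is $d=0$.

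**Assumption 1.** *We have $M\ge2$, $r_t\in[1/2,2]^M$ and $0<\gamma\le1/10$.*

We fix these numbers so that all constants below are absolute.

**Regret on the Net Wealth.** A move $r$ turns $x$ into $x'=x\otimes r/\langle x,r\rangle$, where $\otimes$ is the element-wise product. As in [19, Eq. (2)], rebalancing to $x^+$ leaves the fraction $\alpha$ of wealth that solves
$$\alpha=1-\gamma\|x'-\alpha x^+\|_1 .$$
Let $\Gamma(x,r,x^+)=\alpha\langle x,r\rangle$, and let $F_r(b)=\log\Gamma(b,r,b)$ be the net log-return of the CRP $b$. The wealth and the regret are
$$\tilde W_T=\prod_{t=1}^T\Gamma(x_t,r_t,x_{t+1}),\qquad \tilde R_T=\max_{b\in\Delta_{M-1}}\sum_{t=1}^TF_{r_t}(b)-\log\tilde W_T .$$
The last rebalancing is included for convenience and changes the regret by $O(\gamma)$.

**Costs without Drift.** The approximate cost used in [19] is $C_T=\gamma\sum_{t=1}^T\|x_{t+1}-x_t\|_1$. The next lemma relates it to the exact one.

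**Lemma 1.** *With $\Theta=[1-\gamma,1+\gamma]^M$,*
$$\Gamma(x,r,x^+)=\min_{\theta\in\Theta}\frac{\langle\theta\otimes r,x\rangle}{\langle\theta,x^+\rangle}.\tag{1}$$
*Moreover $|F_r|\le\log2$, the function $F_r$ is $3$-Lipschitz in $\|\cdot\|_1$, and*
$$|\log\Gamma(x,r,x^+)-F_r(x)|\le2\gamma\|x^+-x\|_1.\tag{2}$$

*Proof.* The function $a\mapsto a-1+\gamma\|ax^+-x'\|_1=\max_{\theta\in\Theta}\langle\theta,ax^+-x'\rangle$ is strictly increasing. Its zero is $\min_\theta\langle\theta,x'\rangle/\langle\theta,x^+\rangle$, which gives (1). In particular $e^{F_r(b)}$ is a weighted average of the entries of $r$.

If the entries of $z$ lie in $[l,u]$, then $b\mapsto\log\langle z,b\rangle$ is $\frac{u-l}{2l}$-Lipschitz on the simplex. This constant is at most $2\gamma$ for $z=\theta$, and at most $2$ for $z=\theta\otimes r$. □

Let $\mathcal B$ be the set of portfolios whose entries are multiples of $1/T$. It has at most $(T+1)^M$ points and approximates every portfolio within $M/T$ in $\|\cdot\|_1$. Hence
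$$\tilde R_T+2C_T\le\max_{b\in\mathcal B}\sum_{t=1}^T\big(F_{r_t}(b)-F_{r_t}(x_t)\big)+4C_T+3M.\tag{3}$$

**Cost of Averaging.** To measure how far $F_r$ is from concave, define
$$\kappa(y)=\log(1-\gamma y)-\tfrac{1+y}2\log(1-\gamma)-\tfrac{1-y}2\log(1+\gamma),\qquad\kappa_\gamma=\max_{|y|\le1}\kappa(y).$$
The number $e^{\kappa_\gamma}$ is Specht's ratio [18] at $\frac{1+\gamma}{1-\gamma}$. We have $\kappa(0)\ge\gamma^2/2$ and $\kappa_\gamma=\gamma^2/2+O(\gamma^4)$. We also use the Kolmogorov distance
$$D_r(b,\hat b)=\max_{z}\Big|\sum_{i:\,r_i\le z}(b_i-\hat b_i)\Big|\le1 .$$

**Lemma 2.** *Let $b$ be a random portfolio with mean $\bar b$, and let $\hat b$ be any fixed portfolio. Then*
$$F_r(\bar b)\ge\mathbb EF_r(b)-\kappa_\gamma,\tag{4}$$
$$F_r(\bar b)\ge\mathbb EF_r(b)+\tfrac18\operatorname{Var}F_r(b)-5\gamma^2\,\mathbb ED_r(b,\hat b)^2.\tag{5}$$

*Proof.* Let $z=e^{F_r(\bar b)}$. By (1), $\min_\theta\sum_i\theta_i\bar b_i(r_i-z)=0$. The minimum is attained by $\theta_i=1+\gamma$ if $r_i\le z$, and $\theta_i=1-\gamma$ otherwise. For this $\theta$ put $A=\langle\theta\otimes r,b\rangle$ and $B=\langle\theta,b\rangle$. Then $z=\mathbb EA/\mathbb EB$ and $e^{F_r(b)}\le A/B$.

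Write $\mathbb EB=1-\gamma y$. The logarithm lies above its chord on $[1-\gamma,1+\gamma]$, so $\log\mathbb EB-\mathbb E\log B\le\kappa(y)$. Together with $\mathbb E\log A\le\log\mathbb EA$, this proves (4).

For (5), let $B'$ be an independent copy of $B$. By Cauchy–Schwarz,
$$\big(\mathbb Ee^{F_r(b)/2}\big)^2\le z\,\mathbb EB\;\mathbb E\frac1B=z\Big(1+\mathbb E\frac{(B-B')^2}{2BB'}\Big)\le z\Big(1+\frac{\operatorname{Var}B}{(1-\gamma)^2}\Big).$$
The form of $\theta$ gives $|B-\langle\theta,\hat b\rangle|\le2\gamma D_r(b,\hat b)$, so the last factor is at most $\exp(5\gamma^2\mathbb ED_r^2)$. Finally, $e^u\ge1+u+u^2/3$ for $u\ge-1$. With $v=\operatorname{Var}F_r(b)\le1$, this gives
$$2\log\mathbb Ee^{F_r(b)/2}\ge\mathbb EF_r(b)+2\log(1+v/12)\ge\mathbb EF_r(b)+v/8.\qquad\square$$

## 4 SAMPLE OR AVERAGE FOR PORTFOLIO OPTIMIZATION

This section defines the Sample or Average (SoA) algorithm and bounds its regret. We then discuss the optimality of the bound and its computational price.

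### 4.1 Sample or Average

By (5), averaging candidate CRPs earns their variance but loses up to order $\gamma^2$ per round. Sampling one candidate has neither effect. SoA samples a partial description of the best CRP and averages over what the description leaves unknown.

**The tree.** SoA takes as input a finitely supported distribution $\mathbb P$ of $r_{1:T}$. Let $b^*\in\mathcal B$ maximize $\sum_tF_{r_t}(b)$. Given the market, imagine assets $i_1,i_2,\dots$ drawn independently from $b^*$. For $j\ge0$ set
$$h_j=\log\binom{M+4^j-1}{4^j},\qquad p_j=\frac{2^j\sqrt{(d+1)h_j}}{\gamma\sqrt T}.$$
Note that $p_{j+1}\ge2p_j$. Let $J$ be the number of indices $j\ge1$ with $p_j\le1/4$. Define
$$V_0=\emptyset,\qquad V_j=(i_1,\dots,i_{4^j})\quad(1\le j\le J),\qquad V_{J+1}=(V_J,b^*).$$
The values of $V_j$ form level $j$ of a tree. Let $\mathcal G_t=\sigma(r_1,\dots,r_{t-d-1})$. For a node $v$ of level $j$, let
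$$\pi_t(v)=\mathbb P(V_j=v\mid\mathcal G_t),\qquad\bar b_t(v)=\mathbb E[b^*\mid\mathcal G_t,V_j=v].$$
If $\pi_t(v)=0$, let $\bar b_t(v)$ be any portfolio.

**The masses.** Each node of level $1\le j\le J$ stores a stale copy $\hat\pi_t(v)$ of $\pi_t(v)$, and we set $m_t(v)=(1-p_j)\hat\pi_t(v)$. We set $m_t=\hat\pi_t=1$ at the root and $m_t=0$ on level $J+1$. For $v$ of level at most $J$, with $w$ ranging over its children, let
$$\mu_t(v)=m_t(v)-\sum_wm_t(w),\qquad y_t(v)=m_t(v)\bar b_t(v)-\sum_wm_t(w)\bar b_t(w).\tag{6}$$

> **Algorithm 1** SoA with delay $d$
>
> **Require:** market distribution $\mathbb P$. For $t=1,\dots,T+1$:
> 1. Compute $\pi_t$ and $\bar b_t$.
> 2. For each $v$ of level $1\le j\le J$, *refresh* $\hat\pi_t(v)\leftarrow\pi_t(v)$ if $t=1$ or $|\pi_t(v)-\hat\pi_{t-1}(v)|>p_j\pi_t(v)/4$. Otherwise keep the previous value.
> 3. Draw a node $U_t\sim\mu_t$, maximally coupled with $U_{t-1}$.
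> 4. Order $x_t=y_t(U_t)/\mu_t(U_t)$.

On histories of probability zero, SoA plays arbitrarily.

To see that the algorithm is well defined, let $a_t(v)=m_t(v)/\pi_t(v)$ on nodes of positive probability. On level $1\le j\le J$, Line 2 ensures $1-\frac54p_j\le a_t(v)\le1-\frac34p_j$. Put $q_j=p_j$ for $1\le j\le J$ and $q_{J+1}=1$. Every node $w$ of level $j$ with parent $v$ then satisfies
$$q_j/8\le a_t(v)-a_t(w)\le2q_j.\tag{7}$$
Now $y_t(v)=\sum_w(a_t(v)-a_t(w))\pi_t(w)\bar b_t(w)$. This vector is nonnegative and its entries sum to $\mu_t(v)$. The masses $\mu_t(v)$ sum to one by telescoping.

### 4.2 Regret Analysis

**Theorem 1.** *For every $d\ge0$ there is a randomized algorithm with delay $d$ such that, on every market,*
$$\mathbb E[\tilde R_T+2C_T]=O\Big(\gamma\sqrt{(d+1)T}\,\log^{3/2}M+(d+1)M\log(T+1)\Big).$$

*Proof.* **Step 1: reduction to a known distribution.** Round the price relatives to a finite set, changing each logarithm by at most $1/T$. By (1), this changes the regret by at most $2$. There are now finitely many markets.

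Each algorithm gives a vector of expected values of $\tilde R_T+2C_T$, indexed by markets. Choosing an algorithm at random takes convex combinations of these vectors. By the minimax theorem, it suffices to bound the expectation for SoA when the market is drawn from its input $\mathbb P$, uniformly in $\mathbb P$.

Put $S=\gamma\sqrt{(d+1)T}$ and $\rho_j=2^{-j}\sqrt{h_j}$, so that
$$(d+1)h_j/p_j=\gamma^2Tp_j4^{-j}=S\rho_j.\tag{8}$$
The counts of the sampled assets are a sufficient statistic for $b^*$. Given $b^*$, the samples are independent of the market. The mutual informations therefore satisfy
$$I(V_j;r_{1:T})\le I(V_j;b^*)\le h_j\quad(j\le J),\qquad I(V_{J+1};r_{1:T})\le M\log(T+1).\tag{9}$$

**Step 2: the net returns.** Fix $t$ and condition on $\mathcal G_t$. Let $(b',V')$ be a copy of $(b^*,V)$ that is independent of $r_t$. For a node $w$ of level $j$ with parent $v$, put
$$\xi_j(w,r)=\mathbb E[F_r(b')\mid V'_j=w]-\mathbb E[F_r(b')\mid V'_{j-1}=v].$$
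The variable $\xi_j(V_j',r_t)$ has mean zero and absolute value at most $2$. Call its variance $\sigma_j^2$. Telescoping gives
$$\mathbb EF_{r_t}(b^*)-\mathbb EF_{r_t}(b')=\sum_{j=1}^{J+1}\mathbb E\,\xi_j(V_j,r_t).$$
Apply the inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ with $g=q_j\xi_j/64$. Here $P$ is the law of $(V_j,r_t)$ and $Q$ is the law of $(V'_j,r_t)$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb EF_{r_t}(b^*)-\mathbb EF_{r_t}(b')\le\sum_{j=1}^{J+1}\Big(\frac{64}{q_j}I(V_j;r_t)+\frac{q_j}{64}\sigma_j^2\Big).\tag{10}$$

We show that averaging pays for the variances. Let $\omega_j=a_t(V'_{j-1})-a_t(V'_j)$, so that $\sum_j\omega_j=1$. For $v$ of level $j-1$, the portfolio $y_t(v)/\mu_t(v)$ is the mean of $b'$ under the density $\omega_j\mathbf 1\{V'_{j-1}=v\}/\mu_t(v)$.

Fix $r$ and apply (5) to this law. As $\hat b$ take the empirical distribution $\hat b(v)$ of the assets in $v$, or any portfolio at the root. By (7), the variance in (5), multiplied by $\mu_t(v)$, is
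$$\min_z\mathbb E\big[\omega_j\mathbf 1\{V'_{j-1}=v\}(F_r(b')-z)^2\big]\ge\frac{q_j}8\,\pi_t(v)\operatorname{Var}\big(F_r(b')\mid V'_{j-1}=v\big).$$
Summed over the level, this is at least $\frac{q_j}8\mathbb E\,\xi_j(V'_j,r)^2$.

The Kolmogorov distance between a law on the line and its empirical version from $k$ samples exceeds $z$ with probability at most $2e^{-2kz^2}$ [11]. Its mean square is thus at most $1/k$. Hence $\mathbb ED_r(b',\hat b(V'_{j-1}))^2\le4^{1-j}$, which also holds at the root.

Multiply (5) by $\mu_t(v)$, sum over the nodes, and use $\omega_j\le2q_j$. Since $U_t$ is independent of $r_t$ given $\mathcal G_t$,
$$\mathbb EF_{r_t}(x_t)\ge\mathbb EF_{r_t}(b')+\sum_{j=1}^{J+1}\Big(\frac{q_j}{64}\sigma_j^2-40\gamma^2q_j4^{-j}\Big).\tag{11}$$

The variances in (10) and (11) cancel. Now remove the conditioning. By the chain rule,
$$\sum_tI(V_j;r_t\mid\mathcal G_t)\le\sum_t\sum_{s=\max(1,t-d)}^tI(V_j;r_s\mid r_{1:s-1})\le(d+1)I(V_j;r_{1:T}).$$
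Using (8), (9) and $q_{J+1}<4p_{J+1}$, we obtain
$$\mathbb E\sum_t\big(F_{r_t}(b^*)-F_{r_t}(x_t)\big)\le64(d+1)M\log(T+1)+160\,S\sum_{j\ge1}\rho_j.\tag{12}$$

**Step 3: the movement.** Condition on the market. The selected node changes with probability $\frac12\|\mu_{t+1}-\mu_t\|_1$, and it remains at $v$ with probability $\min(\mu_t(v),\mu_{t+1}(v))$. For nonnegative vectors $y,y'$ with sums $\mu,\mu'>0$,
$$|\mu-\mu'|\le\|y-y'\|_1,\qquad\mu\,\|y/\mu-y'/\mu'\|_1\le2\|y-y'\|_1 .$$
The expected movement is therefore at most $3\sum_v\|y_{t+1}(v)-y_t(v)\|_1$. Each product $m_t(v)\bar b_t(v)$ occurs at most twice in (6), and $m_t\le\pi_t$. Hence
$$\mathbb E\|x_{t+1}-x_t\|_1\le6\,\mathbb E\sum_v\Big(|\hat\pi_{t+1}(v)-\hat\pi_t(v)|+\pi_{t+1}(v)\|\bar b_{t+1}(v)-\bar b_t(v)\|_1\Big),\tag{13}$$
where $v$ ranges over levels $0,\dots,J$. We bound both terms on level $j$.

For the first term, suppose that a refresh replaces $z$ by $z'$. Line 2 gives $\max(z,z')\le5|z'-z|/p_j$, so
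$$z'\log\frac{z'}z-z'+z\ge\frac{(z'-z)^2}{2\max(z,z')}\ge\frac{p_j}{10}|z'-z|.$$
The process $\pi_t(v)$ is a martingale and the refresh times are stopping times. Add a last refresh at $T+1$. By optional stopping, the left sides have expected sum
$$\mathbb E[\pi_{T+1}(v)\log\pi_{T+1}(v)]-\pi_1(v)\log\pi_1(v).$$
Summing over the level gives $I(V_j;\mathcal G_{T+1})\le h_j$. So the first term, summed over the level and over $t$, has expectation at most $10h_j/p_j\le10S\rho_j$.

For the second term, the expected sum over the level is $\mathbb E\|\beta_{t+1}-\beta_t\|_1$, where $\beta_t=\mathbb E[b^*\mid\mathcal G_t,V_j]$. The vector $\beta_t$ is the conditional law of the first sample $i^+$ not included in $V_j$. Pinsker's inequality and the chain rule give
$$\sum_t\mathbb E\|\beta_{t+1}-\beta_t\|_1^2\le2I(i^+;\mathcal G_{T+1}\mid V_j)\le2I(i^+;b^*\mid V_j).$$
By exchangeability, $I(i_{k+1};b^*\mid i_{1:k})=H(i_{k+1}\mid i_{1:k})-H(i_1\mid b^*)$ is nonincreasing in $k$. For $j\ge1$, its first $4^j$ values sum to $I(V_j;b^*)\le h_j$. Thus $I(i^+;b^*\mid V_j)\le\rho_j^2$. This also holds for $j=0$, since $\rho_0^2=\log M$. By Cauchy–Schwarz, the second term sums over $t$ to at most $\sqrt{2T}\rho_j$.

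Substituting in (13),
$$\mathbb EC_T\le6\gamma\big(10S+\sqrt{2T}\big)\sum_{j\ge0}\rho_j\le15\,S\sum_{j\ge0}\rho_j.\tag{14}$$

**Step 4: summing the levels.** We always have $h_j\le4^j\log M$, so the levels with $4^j\le M$ contribute $O(\log^{3/2}M)$ to $\sum_j\rho_j$. If $z=4^j/M>1$, then $h_j\le M\log(2ez)$ and $\rho_j\le\sqrt{\log(2ez)/z}$. These levels contribute $O(1)$. Inserting (12) and (14) into (3) completes the proof. □

### 4.3 Discussion on the Regret Bounds

Table 1 compares our results with the known ones.

**Table 1: Regret under the exact fees, leading terms for large $T$.**

| | Deterministic | Randomized |
|---|---|---|
| Fees only [2] | $O(M\log T)$ | $O(M\log T)$ |
| Delay only [5, 20] | $O(dM\log T)$ | $O(dM\log T)$ |
| Both, upper bound | $\kappa_\gamma T$ | $O(\gamma\sqrt{dT}\log^{3/2}M)$ |
| Both, lower bound | $\kappa(0)T$, tending to $\kappa_\gamma T$ as $M$ grows | $\Omega(\gamma\sqrt{dT\log M})$ |

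All our lower bounds use two-valued returns. For $s\in\{\pm1\}^M$ and $0\le c\le2/5$, let $r(c,s)$ have entries $(1+cs_i)/(1-\gamma s_i)$. Taking $\theta_i=1-\gamma s_i$ in (1) gives
$$\Gamma(x,r(c,s),x^+)\le\frac{1+c\langle s,x\rangle}{1-\gamma\langle s,x^+\rangle}.\tag{15}$$
Equality holds when $x^+=x$, since this $\theta$ puts the most weight on the lower return.

**Lemma 3.** *Let $r_t=r(c_t,s_t)$. Suppose that the pairs $(c_t,s_t)$ have a common law invariant under $s\mapsto-s$, and that each is independent of $(x_t,x_{t+1})$. Then $\mathbb E\log\tilde W_T\le T\max_x\bar F(x)+\gamma^2$, where*
$$\bar F(x)=\mathbb EF_{r_t}(x)=\frac12\,\mathbb E\log\frac{1-c^2\langle s,x\rangle^2}{1-\gamma^2\langle s,x\rangle^2}.$$

*Proof.* Let $\Psi(x)=-\mathbb E\log(1-\gamma\langle s,x\rangle)$, which lies in $[0,\gamma^2]$ by symmetry. By (15), the expected log-growth in round $t$ is at most $\mathbb E[\bar F(x_t)+\Psi(x_{t+1})-\Psi(x_t)]$. Sum over $t$. □

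**Theorem 2.** *Let $d\ge1$, $k=\lfloor\log_2M\rfloor$ and $T\ge dk$. Every randomized algorithm with delay $d$ has, on some market,*
$$\mathbb E\tilde R_T\ge\gamma\sqrt{dkT/2}-\gamma^2 .$$

*Proof.* Cut time into blocks of length $d$. In each block draw a fresh uniform $s$ and repeat $r(\gamma,s)$. The pair $(x_t,x_{t+1})$ depends only on rounds up to $t-d$, so it is independent of $s_t$. Lemma 3 applies with $\bar F=0$.

A single asset $i$ pays no fees and has log-wealth $\log\frac{1+\gamma}{1-\gamma}\sum_ts_{t,i}$. Form $k$ groups of $n=\lfloor T/(dk)\rfloor$ blocks. Run a knockout tournament among $2^k$ assets, deciding stage $l$ by the sums in group $l$ and breaking ties at random.

In each group, the winner's sum is distributed as $d$ times the maximum of two independent $n$-step simple random walks. By Khintchine's inequality, this maximum has mean at least $\sqrt n/2$. The unused rounds contribute zero in expectation. So the winner's expected log-wealth is at least $\gamma dk\sqrt n\ge\gamma\sqrt{dkT/2}$. □

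**Theorem 3.** *Let $d\ge1$ and $1\le k<m\le M$. Every deterministic algorithm with delay $d$ has $\tilde R_T\ge\kappa(2k/m-1)\,T$ on some market. Conversely, some deterministic algorithm with delay $d$ guarantees*
$$\tilde R_T+2C_T\le\kappa_\gamma T+2\sqrt{(d+1)MT\log(T+1)}+3M .$$
*Hence the optimal long-run regret per round is $\gamma^2/2+O(\gamma^4)$ for every $M$, and its supremum over $M$ is exactly $\kappa_\gamma$.*

*Proof.* We build the market round by round, since $x_{t+1}$ is determined before $r_t$ is chosen. Among the first $m$ assets, give $s_i=1$ to the $k$ with the least weight in $x_{t+1}$. Give $s_i=-1$ to all other assets, and set $r_t=r(0,s)$.

With $y=2k/m-1$ we have $\langle s,x_{t+1}\rangle\le y$. By (15), the investor's log-growth is at most $-\log(1-\gamma y)$. The average log-return of the first $m$ assets exceeds this number by $\kappa(y)$. One of these assets does at least as well as their average over the horizon.

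For the converse, play the mean of $\lambda_t(b)\propto\exp\big(\eta\sum_{s\le t-d-1}F_{r_s}(b)\big)$ on $\mathcal B$. The distributions $\lambda_{t+d}$ are ordinary exponential weights. Their regret for gains in $[-1,1]$ is at most $\log|\mathcal B|/\eta+\eta T/2$ [4].

Since $\|\lambda_{t+1}-\lambda_t\|_1\le\eta$, using $\lambda_t$ instead loses at most $d\eta$ per round, and $C_T\le\gamma\eta T$. By (4), playing the mean loses at most $\kappa_\gamma$ per round. Apply (3) and optimize $\eta$. □

The same obstacle appears without delay if the algorithm keeps $C_T$ small.

**Corollary 1.** *Let $d=0$. Every deterministic algorithm has $\tilde R_T+2C_T\ge\gamma^2T/2$ on some market. For fixed $M$ and $\gamma$, the randomized minimax value of $\mathbb E[\tilde R_T+2C_T]$ is $\Theta(\sqrt T)$.*

*Proof.* By (2), $\log\tilde W_T-2C_T\le\sum_tF_{r_t}(x_t)$. Repeat the lower bound of Theorem 3 with $x_t$ in place of $x_{t+1}$, and that of Theorem 2 with blocks of length one. Theorem 1 gives the upper bound. □

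OGDM is deterministic and has $C_T=O(\sqrt T)$ [19], so its worst-case regret under the exact fees is linear. Conversely, U$_C$P has logarithmic exact regret, so its $C_T$ is linear on some market. The two guarantees, listed side by side in [19, Table 1], cannot both hold for one deterministic algorithm.

One may suspect that Theorem 2 depends on forcing a trade in every round. So allow the order for round $t\ge2$, still placed with delay $d$, to be *hold*. This means $x_t=x'_{t-1}$, with no fee.

**Proposition 1.** *Let $d\ge1$, $\gamma\le10^{-4}$, $M=2n\ge4$, $k=\lfloor\log_2n\rfloor$ and $T\ge dk$. With hold orders allowed, every randomized algorithm has $\mathbb E\tilde R_T\ge\gamma\sqrt{dkT/8}-4\gamma$ on some market.*

*Proof.* Pair the assets, and let $s^A$ have opposite signs within each pair. Each round is independently of type A or B, with equal probability.

- In type A, $r_t=r(c,\pm s^A)$ with $c=2/5$ and a fresh uniform sign.
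- In type B, both assets of pair $i$ follow asset $i$ in the market of Theorem 2.

The balanced CRP on one pair has $F=0$ in type A rounds. The best such CRP therefore has expected log-wealth at least $\frac12\gamma\sqrt{dkT/2}$.

Define $\Psi$ as in Lemma 3. By (15), the investor's log-growth is at most $\Psi(x_{t+1})-\Psi(x_t)+Z_t+Z'_t$, where
$$Z_t=\log\frac{1+\gamma\langle s_t,x_t\rangle}{1-\gamma\langle s_t,x_{t+1}\rangle}-\Psi(x_{t+1})+\Psi(x_t),\qquad Z'_t=\log\frac{1+c_t\langle s_t,x_t\rangle}{1+\gamma\langle s_t,x_t\rangle}.$$
We always have $Z_t\le3\gamma$. Given that neither order $t$ nor order $t+1$ is a hold, $Z_t$ has mean zero. So each hold gains at most $6\gamma$ through these terms.

Given the past, $Z'_t$ has mean at most $-\frac14(c^2-\gamma^2)\langle s^A,x_t\rangle^2$. Suppose that order $t\le T$ is a hold. With conditional probability at least $1/4$, round $t-1$ is of type A and favors the heavier side of $x_{t-1}$. In that case $|\langle s^A,x_t\rangle|\ge c$. The hold thus loses at least $c^2(c^2-\gamma^2)/16>6\gamma$ in expectation.

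A hold at $T+1$ gains at most $3\gamma$. Hence $\mathbb E\log\tilde W_T\le\gamma^2+3\gamma$. □

Some restriction on orders is essential. A broker who accepted an arbitrary function of the unseen prices could run U$_C$P on the investor's behalf.

### 4.4 Discussion on the Per-round Computational Complexity

SoA is not efficient. Under a standard assumption, no algorithm with a comparable guarantee is.

**Theorem 4.** *Fix $d\ge1$, $\varepsilon>0$ and a rational $\gamma$. Suppose that a randomized algorithm with delay $d$ runs in time $\mathrm{poly}(M,T)$ and has $\mathbb E\tilde R_T\le\mathrm{poly}(M)\,T^{1-\varepsilon}$ on every market. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Consider an i.i.d. market of the form in Lemma 3. That lemma and the regret bound place $T^{-1}\mathbb E\log\tilde W_T$ within $\mathrm{poly}(M)T^{-\varepsilon}+\gamma^2/T$ of $\max\bar F$. Since $|T^{-1}\log\tilde W_T|\le1$, repeated simulation estimates $\max\bar F$ to any inverse-polynomial accuracy.

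We show that this decides positive 1-in-3 SAT, which is NP-complete [6]. An instance has $n$ variables and a list of triples, and asks for an assignment with exactly one true variable in each triple.

Create a pair of assets for each label $g\in\{0,1,\bar1,\dots,n,\bar n\}$. For a portfolio $x$, let $u_g$ be the sum and $\delta_g$ the difference of the two weights in pair $g$.

For $w\in\{-1,0,1\}^{2n+1}$, define a random sign vector $s^w$ using independent uniform signs $\sigma,\sigma_g$. Pair $g$ receives $(\sigma w_g,\sigma w_g)$ if $w_g\ne0$, and $(\sigma_g,-\sigma_g)$ otherwise. Then
$$\langle s^w,x\rangle=\sigma\langle w,u\rangle+\sum_{g:\,w_g=0}\sigma_g\delta_g .$$

Each round draws $(c,w)$ from the following weighted list and uses $r(c,s^w)$. Here $e_g$ is a unit vector.

- *Rewards* have $c=0$ and weight $1$. They are $w=e_i-e_{\bar i}$, one for each variable.
- *Tests* have $c=2\gamma$ and weight $K=441n^4(n+1)^2$. They are $w=0$, then $w=e_i+e_{\bar i}-e_0$ for each variable, and $w=e_i+e_j+e_k-e_0$ for each triple.

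Let $Q$ be the total weight, $\nu=1/(n+1)$ and $\psi(y)=-\frac12\log(1-\gamma^2y^2)$. A reward contributes $\mathbb E\psi(\langle s^w,x\rangle)$ to $Q\bar F(x)$. A test contributes at most $-K\gamma^2\mathbb E\langle s^w,x\rangle^2$, and exactly zero if $\langle s^w,x\rangle$ vanishes identically.

If the instance is satisfiable, take $\delta=0$ and put mass $\nu$ on label $0$ and on each true literal. Then $Q\bar F=n\psi(\nu)$.

Suppose it is not, and fix any $x$. Let $\zeta$ be the largest of all $|\delta_g|$ and all $|\langle w,u\rangle|$ over tests. The tests contribute at most $-K\gamma^2\zeta^2$. Since the weights sum to one, $|u_0-\nu|\le\zeta$ and $u_i+u_{\bar i}\le\nu+2\zeta$.

Call $i$ true if $u_i\ge u_{\bar i}$, and let $\tau=\max_i\min(u_i,u_{\bar i})$. Then $u_i$ is within $\tau+\zeta$ of $u_0$ if $i$ is true, and of $0$ otherwise. Some triple is violated, which forces $\nu\le3\tau+5\zeta$. Hence $|u_i-u_{\bar i}|\le\nu/3+6\zeta$ for some $i$.

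Every reward therefore has $|\langle s^w,x\rangle|\le\nu+7n\zeta$, and one has $|\langle s^w,x\rangle|\le\nu/3+7n\zeta$. The function $\psi$ is $2\gamma^2$-Lipschitz on $[-1,1]$, and $\psi(\nu)-\psi(\nu/3)\ge\frac49\gamma^2\nu^2$. So
$$Q\bar F(x)\le n\psi(\nu)+\gamma^2\big(-\tfrac49\nu^2+14n^2\zeta-K\zeta^2\big)\le n\psi(\nu)-\gamma^2\nu^2/3 .$$
The gap between the two cases is inverse polynomial. □

## 5 CONCLUSIONS

Logarithmic regret under transaction costs relies on targets that react to the latest price move. One round of delay removes this ability. Deterministic algorithms then lose about $\gamma^2/2$ per round, randomized ones have minimax regret $\gamma\sqrt{dT}$ for large $T$ up to polylogarithmic factors in $M$, and regret $\mathrm{poly}(M)\,T^{1-\varepsilon}$ is NP-hard to attain.

Three questions remain open. The leading terms of Theorems 1 and 2 differ by a factor $\log M$. We do not have an explicit algorithm for Theorem 1 that avoids the minimax step. Finally, our upper bounds use bounded price relatives, which U$_C$P does not need.
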